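# The bias of k-step estimators with a poor start

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-step M-estimator is usually started from the median, and its steps add bias. We ask how fast steps can remove bias when the start is only known to lie within a distance $R$ of the true location. Each step averages one score function, which may depend in any deterministic way on the earlier averages. Under a fraction $\varepsilon<1/2$ of contamination, the maximal bias after $k$ steps is at least $(1-\varepsilon)RL^k/k!$, where $L=-\log(1-\varepsilon)$. For fixed $k$ this bound is sharp when first $R\to\infty$ and then $\varepsilon\to0$. For fixed $\varepsilon$ and $k\to\infty$ it is attained up to a factor $e^{o(k)}$ and an additive term tending to the bias of the median, by a procedure that does not know $\varepsilon$. Hence $(1+o(1))\log R/\log\log R$ steps are necessary and sufficient to come within a fixed margin of that bias. We also treat scale and multivariate location.

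*Keywords:* bias curve, breakdown point, initial estimator, $k$-step M-estimator, minimax bias.

## 1 Introduction

A $k$-step M-estimator improves an initial estimate by computing $k$ averages in succession. Rousseeuw and Croux (1994) derived the bias curves of such estimators when the start is the median or the median deviation. In their examples the 50% breakdown point of the start survives any finite number of steps, while the maximal bias grows with $k$. The robustness thus comes entirely from the start, which is the one ingredient that is not an average.

This raises the opposite question. Suppose that the start is poor, and that the score function may be redesigned at every step. How much of the initial bias can $k$ steps remove? The question also matters when averages are the only accessible summaries of the data, as in the secure aggregation protocols of Pillutla, Kakade and Harchaoui (2022).

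The guarantees that we know of are geometric in $k$. Bisection halves the initial error $R$ at each step. Iterated Huber steps reduce it geometrically when there are not too many outliers (Karimireddy, He and Jaggi 2021; Gaucher, Dieuleveut and Hendrikx 2026). These results call for a number of steps of order $\log R$. We have not found a lower bound that covers all choices of scores.

We will show that the optimal decay is factorial. The contamination has to stay the same during all the steps, so outliers that have misled one step can be kept from misleading the next. For large $R$ and small $\varepsilon$ the best bias is approximately $R\varepsilon^k/k!$, whereas $k$ averages chosen in advance cannot do better than $R\varepsilon^k$.

Several ideas in the proofs come from other fields. Weighting each candidate value by the amount of error that it still allows is Berlekamp's method for searching with lies (see Rivest et al 1980). Using the distribution function of the current weights as the next score goes back to Horstein (1963). Iteration counts of the form $\log/\log\log$ arise, for a related reason, in Newton's method for piecewise linear equations (Radzik 1992). The closest problem is that of Indyk, Price and Woodruff (2011), who find a dominant coordinate among $n$ from $O(\log\log n)$ adaptive linear measurements. Their method is randomized and may fail, whereas a bias curve describes the worst case of a fixed functional.

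Section 2 gives the results for location and Section 3 those for scale. Section 4 discusses their scope, and the Appendix contains the proofs.

## 2 Estimation of location

Let $F$ be any distribution on the real line, and put $F_\theta(x)=F(x-\theta)$. Throughout, $0<\varepsilon<1/2$ and $L=-\log(1-\varepsilon)$. We write $\mathcal F_\varepsilon(\theta)$ for the set of all distributions $(1-\varepsilon)F_\theta+\varepsilon H$. The median $\operatorname{med}(G)=\inf\{x;\,G(x)\ge1/2\}$ has the finite maximal bias
$$B_{\rm med}(\varepsilon)=\sup_{G\in\mathcal F_\varepsilon(0)}|\operatorname{med}(G)|.$$
We take the starting value as the origin, so all that is known is $|\theta|\le R$.

Consider first the usual recursion, with a score that may change from step to step:
$$T^j(G)=T^{j-1}(G)+E_G[\psi_j(X-T^{j-1}(G))].\tag{2.1}$$
Suppose for the moment that $F$ is continuous and symmetric, and that the $\psi_j$ are fixed, odd, bounded and nondecreasing. As in Rousseeuw and Croux (1994), suppose also that $t+E_F[\psi_j(X-t)]$ is nondecreasing in $t$. Their computation, with outliers tending to $+\infty$ and initial error $t_0=R$, gives the errors
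$$t_j=t_{j-1}+(1-\varepsilon)E_F[\psi_j(X-t_{j-1})]+\varepsilon\psi_j(\infty).$$
For $t\ge0$ we have $-E_F[\psi_j(X-t)]\le\min(t,\psi_j(\infty))$, and therefore $t_j\ge2\varepsilon t_{j-1}$. Such a recursion leaves a bias of at least $R(2\varepsilon)^k$.

We now drop these restrictions and call a functional $T$ a *$k$-step procedure* if it satisfies the following condition.

**(A)** $T(G)$ is a function of averages $A_j=E_G[\psi_j(X)]$, $j=1,\dots,k$, where the bounded Borel function $\psi_j$ is determined by $A_1,\dots,A_{j-1}$.

The procedure may depend on $R$. Newton steps and reweighting steps with bounded scores and weights are included, and count as two averages each. The bias curve of $T$ and the minimax bias curve are
$$B(\varepsilon,R;T)=\sup_{|\theta|\le R}\ \sup_{G\in\mathcal F_\varepsilon(\theta)}|T(G)-\theta|,\qquad B_k(\varepsilon,R)=\inf_T B(\varepsilon,R;T),\tag{2.2}$$
where the infimum is over all $k$-step procedures.

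**Proposition 1.** *For all $F$, $k$ and $R$ we have $B_k(\varepsilon,R)\ge RP_k(\varepsilon)$, where*
$$P_k(\varepsilon)=P(U_1\cdots U_k\ge1-\varepsilon)=(1-\varepsilon)\sum_{i\ge k}\frac{L^i}{i!}\tag{2.3}$$
*and $U_1,\dots,U_k$ are independent and uniform on $[0,1]$.*

If $T$ is translation equivariant, then $B(\varepsilon,R;T)$ does not depend on $R$ and must therefore be infinite. So an equivariant functional computed from a fixed number of averages has breakdown point zero. The proof also covers unbounded scores that are integrable under every $F_\theta$, so starting from the mean does not help.

Table 1 compares (2.3) with the bound for (2.1) and with the bound for averages chosen in advance, which follows from Proposition 4 below.

**Table 1.** Lower bounds on the bias divided by $R$, for $\varepsilon=0.25$.

| $k$ | recursion (2.1) | averages chosen in advance | all procedures |
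|---|---|---|---|
| 1 | 0.50 | 0.25 | 0.25 |
| 2 | 0.25 | 0.063 | 0.034 |
| 3 | 0.13 | 0.016 | 0.0032 |
| 5 | 0.031 | $9.8\cdot10^{-4}$ | $1.3\cdot10^{-5}$ |
| 10 | $9.8\cdot10^{-4}$ | $9.5\cdot10^{-7}$ | $8.2\cdot10^{-13}$ |

The next two results show that the factorial decay in the last column can be achieved. The first concerns a fixed number of steps.

**Proposition 2.** *For all $F$, all $k$ and $\varepsilon<16^{-3}$,*
$$\frac{\varepsilon^k}{k!}\le\liminf_{R\to\infty}\frac{B_k(\varepsilon,R)}R\le\limsup_{R\to\infty}\frac{B_k(\varepsilon,R)}R\le(1-16\varepsilon^{1/3})^{-k}\,\frac{\varepsilon^k}{k!}.\tag{2.4}$$
*The upper bound is obtained with continuous nondecreasing scores.*

The ratio of the two sides of (2.4) tends to 1 as $\varepsilon\to0$. If instead $\varepsilon$ is fixed and $k\to\infty$, Stirling's formula gives $P_k(\varepsilon)=((eL+o(1))/k)^k$. One family of procedures attains this rate along the whole bias curve.

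**Proposition 3.** *There are $k$-step procedures $T_{k,R}$, depending on neither $F$ nor $\varepsilon$, with the following property. For every $F$ and $0<\varepsilon<1/2$ there exist $k_0$ and $\delta_k\to0$ such that*
$$|T_{k,R}(G)-\operatorname{med}(G)|\le\frac1k+R\Big(\frac{eL+\delta_k}{k}\Big)^k\tag{2.5}$$
*for all $k\ge k_0$, $R>0$, $|\theta|\le R$ and $G\in\mathcal F_\varepsilon(\theta)$.*

**Corollary.** *Fix $F$, $\varepsilon$ and $M>B_{\rm med}(\varepsilon)$, and let $k(R)$ be the smallest $k$ with $B_k(\varepsilon,R)\le M$. As $R\to\infty$,*
$$k(R)=\frac{\log R}{\log\log R-\log\log\log R-\log(eL)+o(1)}.\tag{2.6}$$

To first order, the number of steps is thus the same for 1% and for 49% of contamination.

The factor $1/k!$ has a simple informal explanation. After each step we ask, for every candidate value $t$, how much contamination must lie on each side of $t$ to account for the averages seen so far. The next score is steep near the plausible candidates and flat where that contamination lies, so the effect of this mass can be predicted. A new distortion then requires new mass. Suitably standardized, the distortions $d_j$ of the $k$ averages therefore satisfy roughly $\sum|d_j|\le\varepsilon$ rather than $\max|d_j|\le\varepsilon$. The volumes of these two sets differ by the factor $k!$.

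The lower bound extends to multiparameter problems.

**Proposition 4.** *Let $F$ be a distribution on $\mathbb R^p$, use the Euclidean norm in (2.2), and let each score in (A) take values in $\mathbb R^m$. Then*
$$\Big(\frac{B(\varepsilon,R;T)}R\Big)^p\ge P\Big(\prod_{j=1}^k(1-U_j^{1/m})\ge1-\varepsilon\Big)\ge\Big(\frac\varepsilon k\Big)^{km}.\tag{2.7}$$

For $p=k=1$ we find that $m$ averages chosen in advance leave a bias of at least $R\varepsilon^m$. For $m=p$, which corresponds to multivariate M-steps, the bias is at least $R(\varepsilon/k)^k$. On the other hand, Proposition 3 can be applied to each coordinate. In any fixed dimension, $(1+o(1))\log R/\log\log R$ such steps are therefore necessary and sufficient to come within a fixed margin of the bias of the coordinatewise median.

## 3 Estimation of scale

Now consider the model $F(x/\sigma)$, where $F$ has no atom at zero. We take the starting value to be 1 and assume that $1/\Lambda\le\sigma\le\Lambda$. For a positive $k$-step procedure $S$, the explosion bias $B^+$ and the implosion bias $B^-$ are the supremum and the infimum of $S(G)/\sigma$. Both are taken over these $\sigma$ and over all $\varepsilon$-contaminations $G$ of $F(x/\sigma)$. Our benchmark is the median deviation
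$$\operatorname{MAD}(G)=\operatorname{med}_G|X|\,/\operatorname{med}_F|X|.$$

The recursion studied by Rousseeuw and Croux (1994) is
$$(S^j)^2=(S^{j-1})^2\,E_G[\rho(X/S^{j-1})]/E_F[\rho],\tag{3.1}$$
with $\rho$ bounded. Each step multiplies the estimate by at most $(\sup\rho/E_F[\rho])^{1/2}$. Recovering from a start that is $\Lambda$ times too small thus takes at least a constant times $\log\Lambda$ steps. The optimal number is much smaller.

**Proposition 5.** *Every $k$-step procedure satisfies*
$$B^+/B^-\ge\Lambda^{2P_k(\varepsilon)}.\tag{3.2}$$
*Conversely, there are $k$-step procedures $S_{k,\Lambda}$, not depending on $\varepsilon$, such that for all the above $G$ and all $k\ge k_0$,*
$$\Big|\log\frac{S_{k,\Lambda}(G)}{\operatorname{MAD}(G)}\Big|\le\frac1k+\Big(\frac{eL+\delta_k}k\Big)^k\log\Lambda.\tag{3.3}$$
*Here $k_0$ and $\delta_k\to0$ depend only on $F$ and $\varepsilon$.*

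Suppose we want $B^+/B^-$ to be below a fixed level that exceeds the corresponding ratio of the median deviation. By the proof of the Corollary, the required number of steps is given by (2.6) with $R=\log\Lambda$. It is asymptotic to $\log\log\Lambda/\log\log\log\Lambda$.

## 4 Concluding remarks

With a robust start there is good reason to take few steps. Our results describe what such a start is worth. No fixed number of averages can replace it, but a very slowly growing number can. Reaching the optimal rate requires scores that adapt to the earlier averages, since the recursions considered in (2.1) are at best geometric.

The procedures in Propositions 2 and 3 were designed to establish the limiting constants. We have not tuned them for moderate $k$ and $\varepsilon$, and we do not know the exact value of $B_k(\varepsilon,R)$ in that range. The lower bounds concern deterministic functionals. They do not cover randomized scores, or procedures that exploit a known finite sample size.

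## 5 Appendix: proofs

**Proof of Propositions 1 and 4.** Put $Y_j=1-U_j^{1/m}$ and $q_i(w)=P(wY_1\cdots Y_i\ge1-\varepsilon)$. Then $q_i$ is nondecreasing, $q_i(w)=E[q_{i-1}(wY_1)]$, and $q_0$ is the indicator of $w\ge1-\varepsilon$.

Let $\Theta$ be a finite set of parameter values. For $j=0,\dots,k$ we construct distributions $G_\theta=w_\theta F_\theta+(1-w_\theta)H_\theta$, $\theta\in\Theta$, which all yield the same $A_1,\dots,A_j$ and satisfy
$$\sum_{\theta\in\Theta}q_{k-j}(w_\theta)\ge q_k(1)\,\#\Theta.\tag{5.1}$$
For $j=0$ take $w_\theta=1$.

Suppose this has been done for some $j<k$. All the $G_\theta$ lead to the same score $\psi_{j+1}$. Let $a_\theta$ be its average under $G_\theta$, and let $C$ be the convex hull of the $a_\theta$, of dimension $d\le m$. For $u\in C$ define
$$f_\theta(u)=\max\{y\in[0,1];\ u\in ya_\theta+(1-y)C\}.$$
The sets $ya_\theta+(1-y)C$ decrease with $y$. If $u$ is uniform on $C$, it follows that
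$$P(f_\theta(u)\ge y)=(1-y)^d\ge(1-y)^m=P(Y_1\ge y)\qquad(0\le y<1).$$
Averaging over $u$ shows that for some $u\in C$,
$$\sum_\theta q_{k-j-1}(w_\theta f_\theta(u))\ge\sum_\theta q_{k-j}(w_\theta).$$

For each $\theta$ write $u=f_\theta a_\theta+(1-f_\theta)z_\theta$ with $z_\theta\in C$. The point $z_\theta$ is the average of $\psi_{j+1}$ under some mixture $G'_\theta$ of the current distributions. Replace $G_\theta$ by $f_\theta G_\theta+(1-f_\theta)G'_\theta$, and $w_\theta$ by $f_\theta w_\theta$. The first $j$ averages are unchanged, because they were common to all the current distributions. The next average equals $u$ for every $\theta$. This completes the induction.

For $j=k$, (5.1) says that $G_\theta\in\mathcal F_\varepsilon(\theta)$ for a fraction at least $q_k(1)$ of $\Theta$. The estimate is the same for all these $\theta$, so they lie in one ball of radius $B(\varepsilon,R;T)$. Take for $\Theta$ the points of a cubic lattice in the ball of radius $R$, and let the mesh tend to zero. Comparing volumes gives the first inequality in (2.7). The second holds because the event occurs whenever all $U_j^{1/m}\le\varepsilon/k$.

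For $p=m=1$ the $Y_j$ are uniform and $-\sum\log Y_j$ has a gamma distribution, which gives (2.3). $\square$

**The scores.** Both upper bounds use the following construction. Fix $0<\gamma<1/10$ and put $\eta=\gamma^3/2$. Let $G$ be a distribution and $I$ a bounded interval. Start with $W_0=I$ and $\psi_0\equiv A_0=1/2$. At step $j$ we choose a Borel function $\pi_{j-1}\ge0$ with integral at most 1, and set
$$\psi_j(x)=\Big[\gamma+\frac{\psi_{j-1}(x)-A_{j-1}+\eta}{\gamma^2}+(1-3\gamma)\int_{-\infty}^x\pi_{j-1}(t)\,dt\Big]_0^1,\tag{5.2}$$
where $[\,\cdot\,]_0^1$ denotes truncation to $[0,1]$. We then put
$$A_j=E_G[\psi_j(X)],\qquad W_j=\{t\in W_{j-1};\ |\psi_j(t)-A_j|\le\eta\}.$$
The scores are continuous and nondecreasing, so the $W_j$ are intervals, possibly empty. On $W_{j-1}$ the middle term in (5.2) lies in $[0,\gamma]$. Hence
$$\gamma\le\psi_j\le1-\gamma\quad\text{and}\quad d\psi_j=\gamma^{-2}d\psi_{j-1}+(1-3\gamma)\pi_{j-1}\,dt\qquad\text{on }W_{j-1}.\tag{5.3}$$

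Two functions $r_j$ and $l_j$ on $W_j$ record the contamination required to the right and to the left of a candidate. Put $r_0=l_0=0$. For $t\in W_j$ and $a=\psi_j(t)$ define
$$D_j=a+(1-a)r_{j-1}-a\,l_{j-1}-A_j,\qquad\Delta_j=\frac{D_j^-}{1-a}+\frac{D_j^+}a,$$
$$r_j=\min\Big(\eta,\ r_{j-1}+\frac{D_j^-}{1-a}\Big),\qquad l_j=\min\Big(\eta,\ l_{j-1}+\frac{D_j^+}a\Big),$$
where $D^\pm=\max(\pm D,0)$. Note that
$$r_j=\min\Big(\eta,\ \max\Big(r_{j-1},\ \frac{A_j-a+a\,l_{j-1}}{1-a}\Big)\Big).\tag{5.4}$$
The formula for $l_j$ is obtained by exchanging $r$ and $l$ and replacing $a,A_j$ by $1-a,1-A_j$.

Finally put $c_j=r_j+l_j$ and $V_j=\{t\in W_j;\ c_j(t)<\eta\}$. On $V_j$ we have $c_j=c_{j-1}+\Delta_j$, so $V_j\subset V_{j-1}$.

**Lemma 1.**

(a) *For $t,t'\in W_j$ we have $|c_j(t)-c_j(t')|\le4\gamma|\psi_{j+1}(t)-\psi_{j+1}(t')|$.*

(b) *For $j\ge1$ and $d\ge0$, the score $\psi_j$ varies by at most $d/(1-3\gamma)$ on $\{t\in V_j;\ \Delta_j(t)\le d\}$.*

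(c) *Let $t\in I$ and $0\le s<\eta$. If*
$$E_G\big[\min\big(1,|\psi_i(X)-\psi_i(t)|/\gamma\big)\big]\le s\qquad\text{for }i=1,\dots,j,\tag{5.5}$$
*then $t\in V_j$ and $c_j(t)\le s$.*

**Proof.** (a) We show by induction that on $W_j$ both $r_j$ and $l_j$ are Lipschitz with respect to $\psi_{j+1}$, with constant $2\gamma$. This is trivial for $j=0$.

Consider $g(a,l)=(A_j-a+al)/(1-a)$ on the rectangle given by $\gamma\le a\le1-\gamma$, $|a-A_j|\le\eta$ and $0\le l\le\eta$. There
$$\Big|\frac{\partial g}{\partial a}\Big|=\frac{|A_j-1+l|}{(1-a)^2}\le\frac1\gamma+\frac{2\eta}{\gamma^2}=\frac1\gamma+\gamma,\qquad\Big|\frac{\partial g}{\partial l}\Big|\le\frac1\gamma.$$
By (5.4) and the induction hypothesis, $r_j$ is Lipschitz with respect to $\psi_j$ with constant $1/\gamma+\gamma+2\le2/\gamma$. By (5.3), increments of $\psi_j$ on $W_j$ are at most $\gamma^2$ times those of $\psi_{j+1}$. This proves the claim for $r_j$, and $l_j$ is symmetric.

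(b) Since $\Delta_j<\eta$ on $V_j$, we may assume $d\le\eta$. Take $t<t'$ in the set, with scores $a\le a'$. The definition of $\Delta_j$ gives
$$D_j(t')-D_j(t)\le da'+d(1-a).$$
Write $r,l$ and $r',l'$ for the values of $r_{j-1},l_{j-1}$ at $t$ and $t'$. By the proof of (a),
$$D_j(t')-D_j(t)=(a'-a)(1-r'-l')+(1-a)(r'-r)-a(l'-l)\ge(a'-a)(1-2\eta-2\gamma).$$
Thus $(a'-a)(1-2\gamma-3\eta)\le d$, and it remains to note that $3\eta\le\gamma$.

(c) Write $a_i=\psi_i(t)$ and
$$u_i=\frac{E_G[(\psi_i(X)-a_i)^+]}{1-a_i},\qquad v_i=\frac{E_G[(a_i-\psi_i(X))^+]}{a_i}.$$
We prove by induction on $i\le j$ that $t\in W_i$, $r_i(t)\le u_i$ and $l_i(t)\le v_i$. The case $i=0$ is clear.

Assume the statement for $i-1$. Then $a_{i-1}$ and $a_i$ lie in $[\gamma,1-\gamma]$, so (5.5) gives $u_i+v_i\le s$. The identity
$$A_i-a_i=(1-a_i)u_i-a_iv_i\tag{5.6}$$
now shows that $t\in W_i$. Next, for every $x<t$,
$$\frac{a_i-\psi_i(x)}{a_i}\ge\frac{a_{i-1}-\psi_{i-1}(x)}{a_{i-1}}.$$
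Indeed, if $\psi_i(x)=0$ the left side equals 1. Otherwise (5.2) is not truncated at $x$, and $a_i-\psi_i(x)\ge\gamma^{-2}(a_{i-1}-\psi_{i-1}(x))$. Hence $v_i\ge v_{i-1}$, and in the same way $u_i\ge u_{i-1}$.

Inserting $r_{i-1}\le u_i$ and $l_{i-1}\le v_i$ in (5.4) and using (5.6) yields $r_i\le u_i$. Symmetrically $l_i\le v_i$, which completes the induction. Finally $c_j(t)\le u_j+v_j\le s$. $\square$

**Proof of Proposition 2.** The event in (2.3) contains the event $\sum(1-U_j)\le\varepsilon$, which has probability $\varepsilon^k/k!$. This gives the lower bound.

For the upper bound take $I=[-R,R]$ and $\gamma=(4\varepsilon)^{1/3}<1/10$, so that $\eta=2\varepsilon$. Fix $\varepsilon'\in(\varepsilon,2\varepsilon)$. Let $h_j=(\varepsilon'-c_j)^+$ on $W_j$ and $h_j=0$ elsewhere, and put
$$Z_j=\frac{2R\,\varepsilon'^{\,k}}{(1-10\gamma)^j}\,\frac{(k-j)!}{k!}\quad(0\le j\le k),\qquad\pi_j=\frac{h_j^{k-j}}{Z_j}\quad(0\le j<k).$$
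We claim that $\int\pi_j\le1$ for $j<k$, and that $\{h_k>0\}$ has diameter at most $Z_k$.

Clearly $\int\pi_0=1$. Suppose the construction is valid up to step $j$. We may assume that $Q=\{h_j>0\}\subset V_j$ is nonempty. Let $Q'\subset W_j$ be its convex hull, and let $h=\sup_Qh_{j-1}$.

On $Q$ we have $h_j=h_{j-1}-\Delta_j$, so $\Delta_j<h$. By Lemma 1(b), $\psi_j$ varies by at most $h/(1-3\gamma)$ on $Q'$. By Lemma 1(a), $h_{j-1}\ge h(1-7\gamma)/(1-3\gamma)$ on $Q'$. Together with (5.3) this gives
$$h_{j-1}^{k-j}\,dt=\frac{Z_{j-1}\pi_{j-1}}{h_{j-1}}\,dt\le\frac{Z_{j-1}}{(1-7\gamma)h}\,d\psi_j\qquad\text{on }Q'.\tag{5.7}$$
Note that $(1-7\gamma)(1-3\gamma)\ge1-10\gamma$. For $j=k$, integrating (5.7) therefore shows that $Q'$ has length at most $Z_k$.

For $j<k$ put $i=k-j$. On $Q$ we have $h_j\le h_{j-1}(1-\Delta_j/h)$, and Lemma 1(b) gives
$$\int_Q\Big(1-\frac{\Delta_j}h\Big)^id\psi_j=\int_0^1i(1-x)^{i-1}\Big(\int_{Q\cap\{\Delta_j\le xh\}}d\psi_j\Big)dx\le\frac h{(1-3\gamma)(i+1)}.$$
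By (5.7), $\int h_j^i\le Z_{j-1}/((1-10\gamma)(i+1))=Z_j$. This proves the claim.

Let $T$ be the midpoint of the convex hull of $\{h_k>0\}$, or 0 if this set is empty. All the $\pi_j$ are bounded by a constant times $1/R$. By (5.2) the scores then have Lipschitz constant at most $C/R$, with $C$ depending only on $k$, $\varepsilon$ and $\varepsilon'$. For $|\theta|\le R$ and $G\in\mathcal F_\varepsilon(\theta)$, the left side of (5.5) at $t=\theta$ is thus at most
$$\varepsilon+E_F[\min(1,C|X|/(\gamma R))].$$
By dominated convergence this is less than $\varepsilon'$ for large $R$. Lemma 1(c) then gives $h_k(\theta)>0$, so $|T(G)-\theta|\le Z_k/2$. Now let $R\to\infty$ and then $\varepsilon'\downarrow\varepsilon$, and use $10\gamma\le16\varepsilon^{1/3}$. $\square$

For larger $\varepsilon$ we apply the construction in short blocks. Call an interval $(y,z]$ a *bracket* if $G(y)<1/2\le G(z)$ and both values have been computed. A bracket has positive mass and contains the median. Computing $G(x)$ at an interior point takes one average and yields a smaller bracket. We write $|I|$ for the length of $I$.

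**Lemma 2.** *Let $I$ be a bracket, $b$ and $N$ positive integers, $\lambda>0$ and $K=(1-3\gamma)^{-2}$. With $b+N$ averages one can find a bracket $J\subset I$ such that*
$$|J|\le e\,|I|\Big(\frac K\lambda\Big)^b\Big(\frac{G(I)}{G(J)}\Big)^\lambda\tag{5.8}$$
*whenever $\lambda\eta\ge b\log\lambda$ and $\lambda b2^{-N}\le\gamma$.*

**Proof.** Run $b$ steps of the construction for the conditional distribution $G_I$ of $G$ on $I$. Each step takes one average under $G$, because $G(I)$ is known. This time use
$$Z_j=|I|(K/\lambda)^j,\qquad\pi_j=Z_j^{-1}e^{-\lambda c_j}1_{V_j}.$$
Then $\int\pi_0=1$. For $j\ge1$, (5.3) and Lemma 1(b) give
$$\int_{V_j}e^{-\lambda c_j}dt\le\frac{Z_{j-1}}{1-3\gamma}\int_{V_j}e^{-\lambda\Delta_j}d\psi_j\le KZ_{j-1}\int_0^\infty x\,\lambda e^{-\lambda x}dx=Z_j,$$
so $\int\pi_j\le1$ for all $j\le b$.

The function $\Psi=\psi_1+\dots+\psi_b$ is continuous, has values in $[0,b]$, and is strictly increasing on $I$ because $\psi_1$ is. Split the bracket $N$ times, each time at the point that halves the increment of $\Psi$. On the resulting bracket $J$, every $\psi_j$ varies by at most $b2^{-N}\le\gamma/\lambda$. Since $1-G_I(J)\le-\log G_I(J)$, condition (5.5) holds under $G_I$ for every $t\in J$, with
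$$s=\log\frac{G(I)}{G(J)}+\frac1\lambda.$$

The right side of (5.8) equals $Z_be^{\lambda s}$. If $s<\eta$, Lemma 1(c) gives $1\ge\int_J\pi_b\ge|J|e^{-\lambda s}/Z_b$. If $s\ge\eta$, then $e^{\lambda s}\ge\lambda^b$ and so $Z_be^{\lambda s}\ge|I|\ge|J|$. $\square$

**Proof of Proposition 3.** For large $k$ put
$$\gamma=k^{-1/5},\quad b=\lceil k^{1/5}\rceil,\quad N=\lceil3\log_2k\rceil,\quad n=\Big\lfloor\frac{k-N-4}{b+N}\Big\rfloor,\quad i_0=\Big\lceil\frac{2\log k}\eta\Big\rceil.$$
Then $n\sim k^{4/5}$, $i_0=O(k^{3/5}\log k)$ and $0\le k-bn=O(k^{4/5}\log k)$. The procedure has three stages.

1. Use two averages to check that $I_{i_0}=(-R-k,R+k]$ is a bracket. If it is not, return 0.
2. For $i=i_0+1,\dots,n$, obtain $I_i$ from $I_{i-1}$ by Lemma 2 with $\lambda=\lambda_i$, where
$$\lambda_i=\frac{bi}{L_{i-1}},\qquad L_i=\gamma+\log\frac{G(I_{i_0})}{G(I_i)}.$$
3. Write $I_n=(y,z]$, and use two averages to check whether $(y,y+k]$ or $(z-k,z]$ is a bracket. If one of them is, halve it $N$ times and return the midpoint of the result. Otherwise return the midpoint of $I_n$.

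At most $k$ averages are used, and neither $F$ nor $\varepsilon$ is involved.

Let $G\in\mathcal F_\varepsilon(\theta)$ with $|\theta|\le R$, and let $k>2B_{\rm med}(\varepsilon)$. The check in stage 1 then succeeds. If stage 3 finds a bracket of length $k$, the distance to the median is at most $k2^{-N}\le1/k$ and (2.5) holds.

Otherwise $I_n$ contains all points within distance $k$ of the median, and hence all points within distance $k/2$ of $\theta$. Therefore
$$L_n\le\gamma+L-\log F([-k/2,k/2])=L+o(1).\tag{5.9}$$
As $L<\log2$, for large $k$ all the $L_i$ lie in $[\gamma,1]$. Thus $bi\le\lambda_i\le k^2$, and by the choice of $i_0$ and $N$ both conditions of Lemma 2 hold in every block.

Put $x_i=L_i/L_{i-1}-1\ge0$ and $y_i=\min(x_i,i^{-1}\log\lambda_i)\ge0$. Combining (5.8) with $|I_i|\le|I_{i-1}|$ gives
$$\log\frac{|I_i|}{|I_{i-1}|}\le1+b\log K+b\,(iy_i-\log\lambda_i).$$
From $y_i\le\log(1+x_i)+y_i^2/2$ we obtain
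$$iy_i-\log\lambda_i\le i\log L_i-(i-1)\log L_{i-1}-\log(bi)+\frac{2\log^2k}i.$$
We sum over $i_0<i\le n$. The first two terms telescope, with $L_{i_0}=\gamma$. Moreover $\sum\log(bi)\ge n\log(bn/e)-i_0\log k$, and $\log K=O(\gamma)$. Hence
$$\begin{aligned}\log\frac{|I_n|}{2(R+k)}&\le bn\log\frac{eL_n}{bn}+O\big(n+k\gamma+bi_0\log k+b\log^3k\big)\\&=k\log\frac{eL_n}k+O(k^{4/5}\log^2k),\end{aligned}$$
with absolute constants.

By (5.9), the midpoint of $I_n$ is within $(R+k)((eL+\delta_k)/k)^k$ of the median, where $\delta_k\to0$ depends only on $F$ and $\varepsilon$. Since $k((eL+\delta_k)/k)^k\le1/k$ for large $k$, (2.5) follows. $\square$

**Proof of the Corollary.** The number $k=k(R)$ is finite by Proposition 3, and tends to infinity by Proposition 1. Proposition 1 also gives $M\ge(1-\varepsilon)RL^k/k!$. Since $k-1$ steps do not suffice, Proposition 3 gives
$$M<B_{\rm med}(\varepsilon)+\frac1{k-1}+R\Big(\frac{eL+\delta_{k-1}}{k-1}\Big)^{k-1}.$$
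Together these inequalities show that $\log R=k(\log k-\log(eL)+o(1))$. Taking logarithms yields $\log k=\log\log R-\log\log\log R+o(1)$, and substituting this back gives (2.6). $\square$

**Proof of Proposition 5.** Put $\theta=\log\sigma$ and $R=\log\Lambda$. The construction leading to (5.1) applies to any family of distributions indexed by $\theta$. On a regular grid in $[-R,R]$, it gives the same estimate for contaminations of a fraction at least $P_k(\varepsilon)$ of the grid points. As the mesh tends to zero, these points span a length of at least $2RP_k(\varepsilon)-o(1)$. This proves (3.2).

For (3.3), apply Proposition 3 to $\log(|X|/\operatorname{med}_F|X|)$ and exponentiate. An atom of $H$ at zero becomes an atom at $-\infty$. This does not affect the proof, because the procedure only averages indicators of half-lines and functions that vanish outside a bounded interval. $\square$
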